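\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\drift}{\mathcal{L}}

\title{A Direct Proof of the Containment Conditions for Exact SIR Markovian Processes on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ogura and Preciado gave posynomial constraints that suffice to keep the
expected number of infections in the stochastic
susceptible-infected-removed (SIR) process on a finite network below a
prescribed level. They treated exponential recovery times, with or
without phase-type isolation times. This paper proves both of their
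theorems from one observation: the constraints make a weighted count of
the infected and removed nodes nonincreasing in expectation. Each proof
takes a few lines, starting from the transition rates. No comparison
system, stability argument, or matrix inverse is needed, and the strict
inequalities in the hypotheses can be relaxed to weak ones.
\end{abstract}

\section{Introduction}

Diseases and computer viruses spread along the links of networks, and
the resources available to stop them are limited. A basic design
question is therefore where in a network to spend a given budget. For
the susceptible-infected-susceptible model, geometric programming
provides an efficient answer~\cite{Preciado2014}; see~\cite{Nowzari2016}
for a survey.

When recovery confers immunity, the appropriate model is the
susceptible-infected-removed (SIR) process, and a natural objective is
the expected total number of infections. Ogura and
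Preciado~\cite[Theorems~3.2 and~4.5]{OP} showed that posynomial
constraints can certify a bound on this number for the exact process,
both without and with isolation of infected nodes. They start from
stochastic differential equations and dominate the first moments by a
linear system, using a comparison principle. They then show that this
system is stable, integrate its matrix exponential, and bound the
resulting inverse matrix. Stability and the final bound both come from a
lemma of Briat on positive systems~\cite{Briat2013}. The case with
isolation also uses a closure property of phase-type distributions and a
vector-valued stochastic representation adapted from~\cite{Ogura2015}.

Related bounds have been obtained in two other ways. Somers and
Manchester~\cite{SomersRisk,SomersMulti} interpret certificates of this
kind as linear cost-to-go functions. They apply these functions to a
deterministic linear model and transfer the bound by comparison. Draief,
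Ganesh, and Massouli\'e~\cite{Draief2008} bound the final size of a
homogeneous SIR epidemic by a union bound over the possible infectors of
a node, followed by a Neumann series. Their argument can be adapted to
the present setting. This requires constructing the process from
independent transmission and removal times, estimating the transmission
probabilities, and, with isolation, converting the constraints on the
phases into a constraint on the whole infectious period.

The purpose of this paper is to prove the two theorems of~\cite{OP}
without these intermediate steps. Give weight $0$ to a susceptible node,
weight $v_j$ to an infected node~$j$, and weight $1$ to a removed node.
The main constraint of~\cite{OP} says that the total weight has
nonpositive drift \emph{under the exact process}. When the epidemic is
over, the total weight is the number of nodes ever infected, so the mean
of this number is at most the initial weight. With isolation, one only
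lets the weight depend on the phase.

The drift method is classical~\cite{Foster1953,Meyn1993}. Linear weights
are also familiar from multitype branching processes~\cite{Athreya1972}
and positive systems~\cite{Briat2013,Rantzer2015}, and the reading of
$v_j$ as a cost-to-go is that of~\cite{SomersRisk,SomersMulti}. Our
contribution is the resulting short proof of the theorems of~\cite{OP}.

After the preliminaries below, Section~\ref{sec:model} recalls the two
models and their allocation problems. Sections~\ref{sec:plain}
and~\ref{sec:isol} prove the theorems without and with isolation.
Section~\ref{sec:ex} works out the weights on a star.

\subsection{Mathematical Preliminaries}

We write $[n]=\{1,\dots,n\}$ and denote by $\one$ a column vector of
ones. Inequalities between vectors are entrywise.

A \emph{monomial} in positive variables $z_1,\dots,z_k$ is a function
$cz_1^{b_1}\cdots z_k^{b_k}$ with $c>0$ and real exponents. A
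\emph{posynomial} is a finite sum of monomials; we admit the empty sum.
An inequality of the form ``posynomial $\le$ monomial'' is a
\emph{posynomial constraint}. Dividing it by its right side gives the
standard form used in geometric programming~\cite{Boyd2007}.

Consider a Markov process $x(t)$ on a finite set, with transition rates
$r(x,y)$ and a fixed initial state. The \emph{drift} of a real function
$V$ of the state is the sum, over all transitions, of rate times
increment:
\[
\drift V(x)=\sum_{y\ne x} r(x,y)\bigl(V(y)-V(x)\bigr).
\]
Our only tool is the following standard fact.

\begin{lemma}\label{lem:drift}
If $\drift V\le0$ at every state reachable from $x(0)$, then
$E[V(x(t))]\le V(x(0))$ for all $t\ge0$.
\end{lemma}

\begin{proof}
By the definition of the rates, the expected change of $V$ during a time
$h$, starting from $x$, is $h\,\drift V(x)+o(h)$. Averaging over the
finitely many values of $x(t)$ gives
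$\frac{d}{dt}E[V(x(t))]=E[\drift V(x(t))]\le0$.
\end{proof}

\section{SIR Models over Networks}\label{sec:model}

This section fixes the models and problems, which are those
of~\cite{OP}.

\subsection{SIR Model}

Let $A=[a_{ij}]$ be the adjacency matrix of an undirected graph on
$[n]$. The indicators $S_i(t)$, $I_i(t)$, and $R_i(t)$ record whether
node $i$ is susceptible, infected, or removed. The state of the network
is a Markov process with two kinds of transitions:
\begin{itemize}
\item node $i$ becomes infected at rate $S_i\beta_i\sum_j a_{ij}I_j$;
\item node $j$ is removed at rate $\delta_jI_j$.
\end{itemize}
Here $\beta_i>0$ and $\delta_j>0$ are the infection and recovery rates.
The initial state is given and has no removed nodes. No transition
creates a susceptible node, so every reachable state satisfies
\begin{equation}\label{eq:S}
S_i\le S_i(0),\qquad i\in[n].
\end{equation}
Put $\sigma_I=\sum_iI_i$ and $\sigma_R=\sum_iR_i$. The expected number
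of new infections is
\begin{equation}\label{eq:lambda}
\lambda=\lim_{t\to\infty}E[\sigma_R(t)]-\sigma_I(0),
\end{equation}
where the limit exists because $\sigma_R$ is bounded and nondecreasing.

Setting the rates of node $i$ to $\delta_i$ and $\beta_i$ costs
$f_i(\delta_i)+g_i(\beta_i)$. We fix a budget $\bar C>0$ and a target
$\bar\lambda>0$. All lower and upper limits on parameters below are
given positive constants.

\begin{problem}[Without isolation]\label{prb:plain}
Choose the rates so that $\lambda\le\bar\lambda$ and
\begin{equation}\label{eq:adm1}
\begin{gathered}
\sum_{i=1}^n\bigl(f_i(\delta_i)+g_i(\beta_i)\bigr)\le\bar C,\\
\underline\beta_i\le\beta_i\le\bar\beta_i,\quad
\underline\delta_i\le\delta_i\le\bar\delta_i\quad\text{for all }i.
\end{gathered}
\end{equation}
\end{problem}

\subsection{SIR Model with Isolation}

In the second model, the $\delta_i$ are fixed and infected nodes can be
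quarantined. Infections occur as before, but node $i$ stays infected for
a time $\min(X_i,Y_i)$. The recovery time $X_i$ is exponential with rate
$\delta_i$, and $Y_i$ is the delay until isolation. Both are drawn when
$i$ becomes infected, independently of each other and of all other
randomness. The law of $Y_i$ depends on positive parameters
$\gamma_i=(\gamma_{i1},\dots,\gamma_{iq_i})$, whose cost is
$h_i(\gamma_i)$. We again define $\lambda$ by~\eqref{eq:lambda}.

\begin{problem}[With isolation]\label{prb:isol}
Choose the $\beta_i$ and $\gamma_i$ so that $\lambda\le\bar\lambda$ and
\begin{equation}\label{eq:adm2}
\begin{gathered}
\sum_{i=1}^n\bigl(g_i(\beta_i)+h_i(\gamma_i)\bigr)\le\bar C,\\
\underline\beta_i\le\beta_i\le\bar\beta_i,\quad
\underline\gamma_{ik}\le\gamma_{ik}\le\bar\gamma_{ik}
\quad\text{for all }i,k.
\end{gathered}
\end{equation}
\end{problem}

\section{Containment without Isolation}\label{sec:plain}

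We first bound $\lambda$ for fixed rates and then read off the
allocation theorem.

\begin{proposition}\label{prop:plain}
In the model without isolation, suppose that a positive vector
$v\in\mathbb R^n$ satisfies
\begin{equation}\label{eq:cert1}
\sum_{i}v_iS_i(0)\beta_ia_{ij}+\delta_j\le\delta_jv_j,\qquad j\in[n].
\end{equation}
Then $\lambda\le v^\top I(0)-\sigma_I(0)$.
\end{proposition}

\begin{proof}
Let $V=v^\top I+\sigma_R$. Infection of $i$ changes $V$ by $v_i$, and
removal of $j$ changes it by $1-v_j$. Hence
\begin{equation}\label{eq:drift1}
\drift V=\sum_jI_j\Bigl(\sum_iv_iS_i\beta_ia_{ij}+\delta_j(1-v_j)\Bigr),
\end{equation}
which is nonpositive by \eqref{eq:S} and~\eqref{eq:cert1}. Since
$\sigma_R\le V$, Lemma~\ref{lem:drift} gives
$E[\sigma_R(t)]\le v^\top I(0)$. Let $t\to\infty$.
\end{proof}

Let $J$, $B$, and $D$ be the diagonal matrices with entries $S_i(0)$,
$\beta_i$, and $\delta_i$. Then \eqref{eq:cert1} reads
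$v^\top JBA+\one^\top D\le v^\top D$, which is inequality~(9a)
of~\cite{OP} with $\le$ in place of~$<$. The next statement therefore
contains \cite[Theorem~3.2]{OP}.

\begin{theorem}\label{thm:plain}
Let all $f_i$ and $g_i$ be posynomials. Then \eqref{eq:adm1},
\eqref{eq:cert1}, and
\begin{equation}\label{eq:level1}
v^\top I(0)\le\bar\lambda+\sigma_I(0)
\end{equation}
are posynomial constraints in the positive variables
$(v,\beta,\delta)$. Whenever they hold, $(\beta,\delta)$ solves
Problem~\ref{prb:plain}.
\end{theorem}

\begin{proof}
Each inequality has a posynomial on its left and a monomial on its
right. Proposition~\ref{prop:plain} and~\eqref{eq:level1} give
$\lambda\le\bar\lambda$.
\end{proof}

\begin{remark}
The proof also explains the form of the constraint. Consider the state
in which $j$ is infected, all other initially susceptible nodes are
susceptible, and the rest are removed. Since $a_{jj}=0$, the
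drift~\eqref{eq:drift1} at this state is the left side
of~\eqref{eq:cert1} minus the right side. Thus \eqref{eq:cert1} is
\emph{equivalent} to $\drift V\le0$ on the set of all states
satisfying~\eqref{eq:S}.
\end{remark}

\section{Containment with Isolation}\label{sec:isol}

The same computation handles isolation, under the assumption made
in~\cite{OP}.

\begin{assumption}\label{ass:PH}
There is an integer $p\ge1$ such that each $Y_j$ is of phase type, in the
following sense. It is distributed as the absorption time of a Markov
process that starts in phase~$1$, has transient phases $1,\dots,p$, and
has generator
\[
\begin{bmatrix}\Pi_j&w_j\\0&0\end{bmatrix},\qquad w_j=-\Pi_j\one .
\]
The matrix $\Pi_j\in\mathbb R^{p\times p}$ depends on $\gamma_j$.
\end{assumption}

We realize $Y_j$ by starting an independent copy of this process when
$j$ becomes infected. Let $I_{j\ell}$ indicate that $j$ is infected and
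in phase $\ell$, so that $I_j=\sum_\ell I_{j\ell}$. Node $j$ is removed
as soon as its copy is absorbed or its exponential time $X_j$ expires.
With the phases included in the state, the network is thus a finite
Markov process with the following transitions:
\begin{itemize}
\item node $i$ becomes infected, in phase $1$, at rate
$S_i\beta_i\sum_ja_{ij}I_j$;
\item node $j$ moves from phase $\ell$ to phase $m\ne\ell$ at rate
$\Pi_{j,\ell m}I_{j\ell}$;
\item node $j$ is removed from phase $\ell$ at rate
$(w_{j\ell}+\delta_j)I_{j\ell}$.
\end{itemize}
Initially infected nodes start in phase $1$, and \eqref{eq:S} still
holds. For $v=(v_{j\ell})\in\mathbb R^{np}$, put
\[
P_{j\ell}=\sum_iv_{i1}S_i(0)\beta_ia_{ij}
+\sum_{m\ne\ell}\Pi_{j,\ell m}v_{jm}+w_{j\ell}+\delta_j .
\]

\begin{proposition}\label{prop:isol}
Under Assumption~\ref{ass:PH}, suppose that a positive vector
$v\in\mathbb R^{np}$ satisfies
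\begin{equation}\label{eq:cert2}
P_{j\ell}\le(\delta_j-\Pi_{j,\ell\ell})v_{j\ell},
\qquad j\in[n],\ \ell\in[p].
\end{equation}
Then $\lambda\le\sum_jv_{j1}I_j(0)-\sigma_I(0)$.
\end{proposition}

\begin{proof}
Let $V=\sum_{j,\ell}v_{j\ell}I_{j\ell}+\sigma_R$. The three transitions
change $V$ by $v_{i1}$, $v_{jm}-v_{j\ell}$, and $1-v_{j\ell}$,
respectively. Hence
\begin{align*}
\drift V=\sum_{j,\ell}I_{j\ell}\Bigl(&\sum_iv_{i1}S_i\beta_ia_{ij}
+\sum_{m\ne\ell}\Pi_{j,\ell m}(v_{jm}-v_{j\ell})\\
&+(w_{j\ell}+\delta_j)(1-v_{j\ell})\Bigr).
\end{align*}
The rows of a generator sum to zero, so
$\sum_{m\ne\ell}\Pi_{j,\ell m}+w_{j\ell}=-\Pi_{j,\ell\ell}$.
By~\eqref{eq:S}, the coefficient of $I_{j\ell}$ is therefore at most
$P_{j\ell}-(\delta_j-\Pi_{j,\ell\ell})v_{j\ell}\le0$. Since
$\sigma_R\le V$, Lemma~\ref{lem:drift} gives
$E[\sigma_R(t)]\le\sum_jv_{j1}I_j(0)$. Let $t\to\infty$.
\end{proof}

The right side of~\eqref{eq:cert2} need not be a monomial. As
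in~\cite{OP}, we replace it by a monomial lower bound.

\begin{theorem}\label{thm:isol}
Under Assumption~\ref{ass:PH}, suppose that, for every $j\in[n]$,
\begin{enumerate}
\item the entries of $w_j$ and the off-diagonal entries of $\Pi_j$ are
posynomials in $\gamma_j$;
\item each $-\Pi_{j,\ell\ell}$ is a monomial in $\gamma_j$;
\item $g_j$ and $h_j$ are posynomials.
\end{enumerate}
Let the constants $\kappa_{j\ell},\alpha_{j\ell}>0$ satisfy
\begin{equation}\label{eq:mono}
\kappa_{j\ell}(-\Pi_{j,\ell\ell})^{\alpha_{j\ell}}
\le\delta_j-\Pi_{j,\ell\ell}
\end{equation}
throughout the allowed range of $\gamma_j$. Then \eqref{eq:adm2} and
\begin{gather}
P_{j\ell}\le\kappa_{j\ell}(-\Pi_{j,\ell\ell})^{\alpha_{j\ell}}v_{j\ell},
\quad j\in[n],\ \ell\in[p],\label{eq:gp2}\\
\sum_jv_{j1}I_j(0)\le\bar\lambda+\sigma_I(0)\label{eq:level2}
\end{gather}
are posynomial constraints in the positive variables
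$(v,\beta,\gamma)$. Whenever they hold, $(\beta,\gamma)$ solves
Problem~\ref{prb:isol}.
\end{theorem}

\begin{proof}
Posynomials are closed under sums and products, and monomials under
products and powers. So, by 1)--3), each constraint has a posynomial on
its left and a monomial on its right. Inequalities \eqref{eq:mono}
and~\eqref{eq:gp2} imply~\eqref{eq:cert2}.
Proposition~\ref{prop:isol} and~\eqref{eq:level2} then give
$\lambda\le\bar\lambda$.
\end{proof}

\begin{remark}
With $<$ in place of $\le$, inequalities \eqref{eq:cert2}
and~\eqref{eq:gp2} are the $(j,\ell)$ entries of (16) and~(21a)
in~\cite{OP}, and \eqref{eq:level2} is (17) there.\footnote{In (21)
of~\cite{OP}, we read $\bar\beta_1$ as $\bar\beta_i$ and give the
all-ones vectors the sizes and orientations that make each term of~(21a)
a row of length~$np$.} Thus Theorem~\ref{thm:isol} contains
\cite[Theorem~4.5]{OP}. If \eqref{eq:level1} or~\eqref{eq:level2} is
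strict, the corresponding proposition gives $\lambda<\bar\lambda$. This
recovers \cite[Propositions~3.1 and~4.4]{OP} as well.
\end{remark}

\section{Examples}\label{sec:ex}

We illustrate the weights on a star with $k$ leaves in which only the
center is initially infected. All nodes have the same rates $\beta$
and~$\delta$.

Without isolation, give weight $1$ to each leaf and $1+k\beta/\delta$ to
the center. Then \eqref{eq:cert1} holds with equality, so
$\lambda\le k\beta/\delta$. Each leaf is infected with probability
$\beta/(\beta+\delta)$, so the exact value is $k\beta/(\beta+\delta)$.
The ratio of the bound to the exact value tends to $1$ as
$\beta/\delta\to0$.

Now let each isolation time be Erlang, with $p$ successive phases of
rate $\mu$, and put $\theta=\mu/(\mu+\delta)$. Give each leaf weight $1$
in every phase, and give the center weight
$1+(k\beta/\delta)(1-\theta^{p-\ell+1})$ in phase~$\ell$. Then
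\eqref{eq:cert2} holds with equality, so
$\lambda\le(k\beta/\delta)(1-\theta^p)$. The exact value is
\[
\lambda=\frac{k\beta}{\beta+\delta}
\Bigl(1-\Bigl(\frac{\mu}{\mu+\beta+\delta}\Bigr)^{p}\Bigr).
\]
For $k=10$, $\beta=0.01$, $\delta=0.1$, $p=2$, and $\mu=0.4$, the bound
is $0.36$ and the exact value is about $0.35$.

\section{Conclusion}

We have reproved the two allocation theorems of Ogura and Preciado by
applying their certificate vector directly to the exact Markov process.
In both models the constraints make a weighted count of nodes
nonincreasing in expectation, and this count dominates the number of
removed nodes. As in~\cite{OP}, the constraints are sufficient
conditions, and the allocations they produce need not be optimal.

\end{document}
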